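# The sample complexity of the Q_BG-value function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of a POMDP can be estimated from a number of simulator calls that does not depend on the number of observations. We show that the Q_BG-value function lacks this property, and determine by how much. We assume a simulator that can be restarted from any reachable joint belief, $n$ observations per agent, and an unrestricted number of states. The horizon $h$, the number $m\ge2$ of agents and a sufficiently large number of actions are fixed.

Up to logarithmic factors in $1/\varepsilon$, estimating the Q_BG-value within a small $\varepsilon$ takes on the order of $n^{h-1}/\varepsilon^2$ calls in the worst case. The optimal Dec-POMDP value has the same rate. When communication is delayed by $k\le h-1$ steps and there are at least $3k-1$ agents, the rate is $n^{k(h-k)}/\varepsilon^2$. Intermediate delays are therefore polynomially more expensive than no communication at all. We also find the exact exponent of $n$ for the discounted infinite-horizon Q_BG-value, at every sufficiently small fixed accuracy outside a discrete set.

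**Keywords:** Dec-POMDPs, delayed communication, value functions, sparse sampling, lower bounds.

## 1 Introduction

In a decentralized partially observable Markov decision process (Dec-POMDP) [1], a team of agents acts on private observations in order to maximize a common reward. A standard way to bound its value is to pretend that the agents share their observations. Immediate sharing gives the function Q_POMDP, and sharing with a delay of one step gives the tighter function Q_BG. Longer delays give a hierarchy of bounds that ends at the optimal Dec-POMDP value [10].

Oliehoek, Vlassis and Spaan [11] showed that Q_BG retains three properties of POMDP value functions. It depends on the history only through the joint belief, it is piecewise linear and convex for a finite horizon, and its discounted backup

$$
H_{\mathrm B}Q(b,\mathbf a)=R(b,\mathbf a)+\gamma\max_{\beta}\sum_{\mathbf o}P(\mathbf o\mid b,\mathbf a)\,Q(b^{\mathbf{ao}},\beta(\mathbf o)) \tag{1.1}
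$$

is a contraction. Here $\beta(\mathbf o)=\langle\beta_1(o_1),\dots,\beta_m(o_m)\rangle$ ranges over the joint policies of a Bayesian game (BG).

For a POMDP, the recursion over beliefs has a further consequence. The sum over observations can be replaced by a small sample, so the cost of estimating the value at one belief is independent of the numbers of states and observations. This is the sparse sampling method of Kearns, Mansour and Ng [6], see also [7]. In (1.1), however, the maximum stands outside the sum. If no individual observation occurs twice in a sample, then $\beta$ can treat each sampled joint observation separately, and the sampled backup becomes that of Q_POMDP.

We show that no other estimator avoids this difficulty. Let each agent have $n$ observations and let the state space be unrestricted. Fix the horizon $h$, the number $m\ge 2$ of agents, a sufficiently large number of actions, and an accuracy below $1/2$. With a simulator that restarts from joint beliefs, the worst-case number of calls is as follows.

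| Delay | Value | Calls |
|---|---|---|
| $0$ | Q_POMDP | $\Theta(1)$, by [6] |
| $1$ | Q_BG | $\Theta(n^{h-1})$ |
| $1<k<h-1$, with $m\ge3k-1$ | $k$-step delayed sharing | $\Theta(n^{k(h-k)})$ |
| $h-1$ | no communication | $\Theta(n^{h-1})$ |

The lower bounds hold even when the transition and observation functions are known and only the rewards must be queried.

Earlier work on delayed sharing includes exact backup algorithms [9], and planning and learning under observability assumptions [8]. Two general sampling methods apply to our question. Reusable trajectories [5] give $O(n^{1+m(h-2)}/\varepsilon^2)$ calls for Q_BG, and also give the upper bound in the last row. Nested sample averages, as in multistage stochastic programming [13], pay a factor $1/\varepsilon^2$ at every backup. Our upper bound avoids this with randomized multilevel Monte Carlo [12], which Syed and Wang [15] applied to repeatedly nested expectations.

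The main contribution is the lower bound. For a single BG at constant accuracy, it is essentially the linear query bound for constraint satisfaction of Bogdanov, Obata and Trevisan [3]. We use constraints built from codes, as in Tulsiani [16]. We also use the fact that orders of indistinguishability multiply under composition, which is known from the study of approximate degree [2, 14]. What is new is the way these games fit into a Dec-POMDP. With delay $k$, a game with $n^k$ types per player can start at every stage, and the values of the later games serve as the payoffs of the earlier ones.

Section 2 defines the model. Section 3 treats the finite horizon: 3.1 gives the upper bound and 3.2–3.4 give the lower bound. Section 4 treats the fixed point of (1.1). Section 5 compares Q_BG with the optimal Dec-POMDP value and with longer delays.

## 2 Model and definitions

We follow the notation of [11]. A Dec-POMDP has a finite state set $\mathcal S$, joint actions $\mathcal A=\times_i\mathcal A_i$, joint observations $\mathcal O=\times_i\mathcal O_i$, a transition function $T(s'\mid s,\mathbf a)$, an observation function $O(\mathbf o\mid\mathbf a,s')$, rewards $R(s,\mathbf a)\in[0,1]$ and an initial belief $b^0$. We consider all models with $m$ agents, $|\mathcal A_i|\le A$ and $|\mathcal O_i|\le n$, where $m,A,n\ge2$. There is no bound on $|\mathcal S|$.

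For a horizon $h\ge2$, actions are taken at stages $0,\dots,h-1$ and observations arrive at stages $1,\dots,h-1$. A joint action-observation history $\theta$ induces a joint belief $b^\theta$, an expected reward $R(\theta,\mathbf a)$ and observation probabilities $P(\mathbf o\mid\theta,\mathbf a)$.

**Definition 2.1** In a *delay-$k$ policy*, the action of agent $i$ at stage $t$ is a function of the joint observations up to stage $t-k$ and of its own observations up to stage $t$. We write $V_k$ for the largest expected total reward of such a joint policy.

Deterministic policies suffice, and under them the shared observations determine the corresponding actions. We have $V_1=\max_{\mathbf a}Q^*_{\mathrm B}(b^0,\mathbf a)$. For $k=h-1$ no message arrives in time, so $V_{h-1}$ is the optimal Dec-POMDP value.

**Definition 2.2** A *simulator call* takes a possible joint history $\theta$ and a joint action $\mathbf a$. It draws $s\sim b^\theta$, then $s'$ and $\mathbf o$ according to $T$ and $O$, and returns $(R(s,\mathbf a),\mathbf o)$. Different calls use independent randomness.

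This is a generative model of the joint-belief process, which is the access that sparse sampling uses.

**Definition 2.3** The *sample complexity* $N_k(n,\varepsilon)$ is the least worst-case number of calls with which an adaptive randomized algorithm estimates $V_k$ within $\varepsilon$, with probability at least $2/3$, in every model of the class.

Only calls are counted, not computation. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $m$, $A$ and $h$. All norms are maximum norms.

## 3 Finite horizon

In this section $1\le k\le h-1$, and we put $J=h-k$.

### 3.1 Each backup costs at most a factor of order $n^k$

We first recall the delay-$k$ recursion [10]. Let $\Pi_t$ be the set of joint policies without communication for $t$ stages, that is, the tuples of policy trees with $t$ layers of actions. For such a policy $\pi$, let $\mathbf a(\pi)$ be its first joint action. For $\pi\in\Pi_{k+1}$, let $\pi^-\in\Pi_k$ consist of its first $k$ layers, and let $\pi[\mathbf o]\in\Pi_k$ consist of the subtrees that follow $\mathbf o$.

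For a history $\theta$ of length $J$ and $\varphi\in\Pi_k$, let $U^J(\theta,\varphi)$ be the expected reward of executing $\varphi$ in the last $k$ stages. For $t<J$ and $\mathbf a=\mathbf a(\varphi)$, put

$$
U^t(\theta,\varphi)=\max_{\pi:\ \pi^-=\varphi}\Big[R(\theta,\mathbf a)+\sum_{\mathbf o}P(\mathbf o\mid\theta,\mathbf a)\,U^{t+1}\big((\theta,\mathbf a,\mathbf o),\pi[\mathbf o]\big)\Big]. \tag{3.1}
$$

A delay-$k$ policy consists of an initial $\varphi$ and, for each joint history of length $t<J$, a freely chosen layer of actions for stage $t+k$. Backward induction therefore gives $V_k=\max_\varphi U^0(\emptyset,\varphi)$. For $k=1$, equation (3.1) is the Q_BG recursion.

**Theorem 3.1** *For $0<\varepsilon\le1/2$,*

$$
N_k(n,\varepsilon)=O\Big(n^{\,k+\min(k,m)(h-1-k)}\;\varepsilon^{-2}\log^{2(h-1-k)}(1/\varepsilon)\Big).
$$

**Proof** We use Nemirovski's inequality [4]: independent mean-zero random vectors $X_i\in\mathbb R^d$, $d\ge3$, satisfy $E\|\sum_iX_i\|^2\le6\ln d\,\sum_iE\|X_i\|^2$. Hence the average $\bar G_N$ of $N$ independent copies of a random vector $G\in\mathbb R^d$ satisfies

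$$
E\|\bar G_N-EG\|^2\le\frac{24\ln d}{N}\,E\|G\|^2. \tag{3.2}
$$

Vectors with fewer than three coordinates are padded with zeros.

A *trajectory tree* [5] at $\theta$ makes one call for every joint action, and continues recursively from each resulting history until the horizon. It costs $O(1)$ calls. Following a deterministic policy through the tree gives an unbiased estimate of its return, bounded by $h$.

The logarithm of the number of delay-$k$ joint policies is $O(n^{k+m(h-1-k)})$. By (3.2) and Markov's inequality, $O(n^{k+m(h-1-k)}/\varepsilon^2)$ trees at the empty history estimate all their returns simultaneously. This proves the theorem for $m\le k$. It remains to obtain the exponent $kJ$.

*The estimator.* Put $D=\lceil48mn^k\ln A\rceil$, so that $D\ge24\ln\max(3,|\Pi_{k+1}|)$. Fix an integer $L\ge1$. For $t=J,\dots,1$ we construct a random vector $X^t(\theta)$ indexed by $\Pi_k$. We track three bounds, each uniform in $\theta$:

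- $\sigma_t^2\ge1$ bounds $E\|X^t(\theta)\|^2$;
- $c_t\ge1$ bounds the expected number of calls;
- $\Delta_t$ bounds $\|EX^t(\theta)-U^t(\theta,\cdot)\|$.

The vector $X^J(\theta)$ is read from one trajectory tree. Thus $\sigma_J$ and $c_J$ are $O(1)$, and $\Delta_J=0$.

Given $X^{t+1}$, define a *draw* $G\in\mathbb R^{\Pi_{k+1}}$ at a history $\theta$ of length $t$ as follows. For each $\mathbf a$, call the simulator to obtain $(r_{\mathbf a},\mathbf o_{\mathbf a})$, and generate one copy of $X^{t+1}(\theta,\mathbf a,\mathbf o_{\mathbf a})$. For all $\pi$ with $\mathbf a(\pi)=\mathbf a$, set

$$
G(\pi)=r_{\mathbf a}+X^{t+1}(\theta,\mathbf a,\mathbf o_{\mathbf a})\big(\pi[\mathbf o_{\mathbf a}]\big).
$$

A draw costs at most $2|\mathcal A|c_{t+1}$ calls in expectation, and $E\|G\|^2\le\tau_t^2:=4|\mathcal A|\sigma_{t+1}^2$. Moreover, $EG(\pi)$ is within $\Delta_{t+1}$ of the bracket in (3.1).

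Define $(\Phi g)(\varphi)=\max_{\pi^-=\varphi}g(\pi)$. The map $\Phi$ is 1-Lipschitz and $\Phi0=0$. Let $Y_j$ be $\Phi$ applied to the average of $2^jD$ independent draws, and let $Y_{-1}=0$. By (3.2),

$$
E\|Y_j-\Phi EG\|^2\le2^{-j}\tau_t^2\qquad(j\ge0).
$$

Since also $\|\Phi EG\|\le\tau_t$, we get $E\|Y_j-Y_{j-1}\|^2\le6\cdot2^{-j}\tau_t^2$ for all $j\ge0$.

To generate $X^t(\theta)$, select $j\in\{0,\dots,L\}$ with probability $2^{-j-1}$ and return $2^{j+1}(Y_j-Y_{j-1})$. With the remaining probability return $0$. The mean telescopes to $EY_L$, and the expected number of draws is at most $(L+1)D$. We may therefore take

$$
\sigma_t^2=12(L+1)\tau_t^2,\qquad c_t=2|\mathcal A|(L+1)D\,c_{t+1},\qquad \Delta_t=\Delta_{t+1}+2^{-L/2}\tau_t .
$$

It follows that

$$
\sigma_1^2=O(L^{J-1}),\qquad c_1=O\big((LD)^{J-1}\big),\qquad \Delta_1=O(2^{-L/2}L^{J/2}).
$$

Some $L=O(\log(1/\varepsilon))$ gives $\Delta_1\le\varepsilon/2$.

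*The root.* Average $\lceil24D\tau_0^2/\varepsilon^2\rceil$ draws at the empty history and output the largest coordinate. By (3.2), the average is within $\varepsilon/2$ of its mean with probability at least $5/6$. In that case the output is within $\varepsilon$ of $V_k$. The expected number of calls is $O(D^JL^{2(J-1)}/\varepsilon^2)$. Aborting at six times this bound adds at most $1/6$ to the failure probability. □

### 3.2 A Bayesian game with hidden payoffs

The lower bound starts from a two-player game whose value cannot be detected without inspecting a constant fraction of its payoffs.

Let $q\ge3$ be a prime and $M\ge1$ an integer. The game has a set $\mathcal E$ of $q^2M$ *constraints* and the set $\mathbb F_q\times[M]$ of *variables*. A known map $v:\mathcal E\times\mathbb F_q\to[M]$ places the variable $(p,v(e,p))$ at position $p$ of constraint $e$. Let $Z$ be the set of all functions $\mathbb F_q\to\mathbb F_q$.

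In one *round*, a pair $(e,p)$ is drawn uniformly from $\mathcal E\times\mathbb F_q$.

- The *constraint player* gets the question $e$ and answers some $z\in Z$.
- The *variable player* gets the question $(p,v(e,p))$ and answers an element of $\mathbb F_q$.

The round is *passed* if the second answer equals $z(p)$.

The hidden data are $y=(y_e)_{e\in\mathcal E}\in Z^{\mathcal E}$. Call $z$ *good* for $e$ if $z-y_e$ is an affine function of $p$. Let $\omega(y)$ be the largest probability, over BG policies, of passing with a good $z$.

We use two distributions for $y$. One is the *uniform* distribution. In the *planted* distribution,

$$
y_e(p)=x(p,v(e,p))+g_e(p), \tag{3.3}
$$

where $x:\mathbb F_q\times[M]\to\mathbb F_q$ and the affine functions $g_e$ are all independent and uniform. For planted $y$, players who answer according to $x$ always pass with a good $z$.

**Lemma 3.1** *There are numbers $\rho(q)>0$ and $\eta(q)$, with $\eta(q)\to0$ as $q\to\infty$, such that for every $M$ some map $v$ has the following properties.*

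1. *For every $F\subseteq\mathcal E$ with $|F|\le\rho(q)M$, the planted distribution of $(y_e)_{e\in F}$ is uniform.*
2. *For uniform $y$, we have $E\,\omega(y)\le\eta(q)$.*

The proof is in appendix A.

### 3.3 Nesting the games

Take $J$ independent rounds. Round $j$ has parameters $q_j,M_j$, sets $\mathcal E_j,Z_j$, and a map from Lemma 3.1. A *table at level $j$* is a function

$$
f:W_j\to\{0,1\},\qquad W_j=\prod_{i=j}^J(\mathcal E_i\times Z_i).
$$

Fixing its first pair $(e,z)$ gives a subtable $f_{e,z}$ at level $j+1$. A table at level $J+1$ is a single bit.

The players *win* if they pass all rounds $j,\dots,J$ and $f(e_j,z_j,\dots,e_J,z_J)=1$. Let $\operatorname{val}(f)$ be the largest probability of winning when each answer may depend on the player's own question and on the draws $(e_i,p_i)$ of all *other* rounds, including later ones. At level $J+1$, put $\operatorname{val}(f)=f$.

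We define two distributions $\mu_j^0,\mu_j^1$ on tables. Let $\mu^u_{J+1}$ be concentrated on the bit $u$. To sample from $\mu_j^u$, first draw $y$ for round $j$, uniform if $u=0$ and planted if $u=1$. Then draw all subtables independently, taking $f_{e,z}$ from $\mu^1_{j+1}$ if $z$ is good for $e$, and from $\mu^0_{j+1}$ otherwise.

**Lemma 3.2** *For every $\delta\in(0,1)$ there are primes $q_1,\dots,q_J$, depending only on $J$ and $\delta$, such that the following holds for all $M_1,\dots,M_J$.*

1. *If $f$ is in the support of $\mu_1^1$, the players can win with certainty, with each answer in round $j$ depending only on the player's question and on $e_1,\dots,e_{j-1}$.*
2. *If $f\sim\mu_1^0$, then $\operatorname{val}(f)\le\delta$ with probability at least $0.99$.*
3. *The distributions $\mu_1^0$ and $\mu_1^1$ have the same marginal on every set of fewer than*
$$K=\prod_{j=1}^J\big(\lfloor\rho(q_j)M_j\rfloor+1\big)$$
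*entries.*

**Proof** (1) For every $j$ and every table in the support of $\mu_j^1$, fix an assignment $x$ from which it can arise. The players of round $j$ answer according to this $x$. They pass, and they select a subtable in the support of $\mu^1_{j+1}$. That subtable is determined by the current table and $e_j$, so the players of the next round know it. The last subtable is the bit $1$.

(2) Let $f$ at level $j$ be generated from $y$. We claim that

$$
\operatorname{val}(f)\le\omega(y)+\frac1{|\mathcal E_j|}\sum_e\ \sum_{z\text{ not good for }e}\operatorname{val}(f_{e,z}). \tag{3.4}
$$

Fix any strategy. Conditional on the later draws, the answers in round $j$ form a BG policy. So the probability of passing round $j$ with a good $z$ is at most $\omega(y)$. Conditional instead on the draw $(e,p)$ of round $j$, the later answers form an admissible strategy for the later rounds. So, for each $z$, the conditional probability of answering $z$ and winning is at most $\operatorname{val}(f_{e,z})$. Summing over the $z$ that are not good proves (3.4).

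Let $\nu_j$ be the mean of $\operatorname{val}$ under $\mu_j^0$. Then $\nu_{J+1}=0$ and $\nu_j\le\eta(q_j)+|Z_j|\nu_{j+1}$, so

$$
\nu_1\le\sum_{j=1}^J\eta(q_j)\prod_{i<j}|Z_i| .
$$

Choose $q_1,q_2,\dots$ in turn so that every term is at most $\delta/(100J)$. Markov's inequality gives the claim.

(3) Let $K_j$ be the product in the statement restricted to rounds $j,\dots,J$, with $K_{J+1}=1$. We show by backward induction that $\mu_j^0$ and $\mu_j^1$ agree on sets of fewer than $K_j$ entries. At level $J+1$ this concerns only the empty set.

Let $I\subseteq W_j$ with $|I|<K_j$. Call $e$ *heavy* if at least $K_{j+1}$ members of $I$ begin with $e$. At most $\lfloor\rho(q_j)M_j\rfloor$ constraints are heavy.

Given $y$, the subtables are independent. If $e$ is not heavy, then by induction the entries of $I$ in any subtable $f_{e,z}$ have a distribution that does not depend on $y$. Thus the conditional distribution of $f|_I$ given $y$ depends only on the heavy $y_e$, in the same way for $u=0$ and $u=1$. By Lemma 3.1, the heavy $y_e$ are jointly uniform in both cases. □

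Part 3 also applies to adaptive algorithms. Once its random choices are fixed, each possible run of an algorithm that reads fewer than $K$ entries specifies the values of fewer than $K$ entries. That run has the same probability under $\mu^0_1$ and $\mu^1_1$, so the two output distributions are identical.

### 3.4 The lower bound

We now schedule the rounds in a Dec-POMDP. The constraint of round $j$ will become public exactly one stage after that round is answered. This is too late for the players of round $j$, and just in time for those of round $j+1$.

**Theorem 3.2** *Fix $m\ge2$, $h$, $k$ and $\varepsilon_0\in(0,1/2)$, and put $\ell=\min(k,\lfloor(m+1)/3\rfloor)$. There are $A_0$, $n_0$ and $c>0$, depending only on these parameters, such that*

$$
N_k(n,\varepsilon)\ge c\;n^{\,k+\ell(h-1-k)}\,\varepsilon^{-2}
$$

*for all $A\ge A_0$, $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$. This holds even if the algorithm is given $T$, $O$ and $b^0$. For $\varepsilon=\varepsilon_0$ it also holds if a call may return any one value $R(s,\mathbf a)$ or $R(\theta,\mathbf a)$ exactly.*

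**Proof** Put $\delta=1/2-\varepsilon_0$ and $\lambda=\varepsilon/\varepsilon_0\in(0,1]$. Take the primes of Lemma 3.2, and set $A_0=\max_j|Z_j|$ and $n_0=\max_jq_j^2$. Let

$$
d_j=\ell\quad(j<J),\qquad d_J=k,\qquad M_j=\lfloor n^{d_j}/q_j^2\rfloor .
$$

Both questions of round $j$ can be written with $d_j$ digits in base $n$. We have

$$
K=\Omega\big(n^{k+\ell(h-1-k)}\big),\qquad \frac K{|W_1|}\ge\kappa:=\prod_j\rho(q_j)\,q_j^{-q_j-2}, \tag{3.5}
$$

where $\kappa$ does not depend on $n$ or $\varepsilon$.

*The model.* Use $\ell$ pairs of players and $\ell-1$ *recorders*. This takes $3\ell-1\le m$ agents, and any others are idle. Round $j$ is assigned to pair $j\bmod\ell$ and proceeds as follows.

- On entering stage $j$, the pair $(e_j,p_j)$ is drawn.
- At stages $j,\dots,j+d_j-1$, each of the two players observes the successive digits of its question.
- If $j<J$, then at stage $j$ the recorders observe digits $2,\dots,\ell$ of $e_j$, one digit each.
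- At stage $j+k-1$, the actions of the two players are read as their answers, through fixed surjections from $A_0$ actions onto the answer sets.

All other observations are the digit $0$, and all other actions have no effect. No agent receives two digits at one stage, because the next round of a pair starts $\ell$ stages later and round $J$ has no successor. The last answers are given at stage $J+k-1=h-1$.

The state records the stage and all draws and answers so far. On entering stage $h-1$ it also receives an independent, unobserved coin $\xi$. This coin equals $*$ with probability $\lambda$ and is a fair bit otherwise.

Fix a table $f$ at level 1. All rewards are $0$, except at stage $h-1$ when every round has been passed. In that case let $w=(e_1,z_1,\dots,e_J,z_J)$. The reward is $f(w)$ if $\xi=*$, and $\xi$ otherwise. Note that only $R$ depends on $f$.

*The value.* At stage $j+k-1$, the shared observations are those of stages $1,\dots,j-1$. They are functions of earlier rounds only. They also determine $e_1,\dots,e_{j-1}$, since the joint observation at stage $i<J$ contains all digits of $e_i$. A player of round $j$ has by then seen its whole question, and its other private observations concern other rounds.

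Hence the strategy of Lemma 3.2(1) is a delay-$k$ policy, and every delay-$k$ policy is admissible in the definition of $\operatorname{val}$. The expected reward of a policy is

$$
\tfrac{1-\lambda}2\,P(\text{all rounds are passed})+\lambda\,P(\text{the players win}).
$$

Under $\mu_1^1$ we therefore have $V_k=(1+\lambda)/2$. Under $\mu_1^0$ we have $V_k\le(1-\lambda)/2+\lambda\delta$ with probability at least $0.99$. The gap is $\lambda(1-\delta)>2\varepsilon$.

Say that an algorithm *accepts* if its output is at least $(1+\lambda)/2-\varepsilon$. A correct algorithm satisfies

$$
P_{\mu_1^1}(\text{accept})-P_{\mu_1^0}(\text{accept})\ge\tfrac23-\tfrac13-\tfrac1{100}>\tfrac14. \tag{3.6}
$$

*Exact queries.* A history at stage $h-1$ and a joint action determine $w$, and whether all rounds are passed. Thus each $R(\theta,\mathbf a)$, like each $R(s,\mathbf a)$, depends on at most one entry of $f$. By Lemma 3.2(3) and (3.6), at least $K$ exact queries are needed. Together with (3.5), this proves the last statement of the theorem.

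*Sampled rewards.* A simulator call either does not depend on $f$, or returns a fresh bit with mean $(1-\lambda)/2+\lambda f(w)$ for an entry $w$ determined by the call. Put $t=\lfloor(\kappa/(40\lambda))^2\rfloor$. Let $P_u$ be the distribution of $t$ such bits when $f(w)=u$.

The Hellinger affinity of $P_0$ and $P_1$ is $(1-\lambda^2)^{t/2}$. Their total variation distance $\alpha$ therefore satisfies

$$
\alpha\le\sqrt{1-(1-\lambda^2)^t}\le\lambda\sqrt t\le\kappa/40 .
$$

Write $P_u=(1-\alpha)P_{\mathrm c}+\alpha P'_u$, where $P_{\mathrm c}$ is common to both cases. If $t=0$, then $\alpha=0$.

Suppose that the algorithm makes at most $K(t+1)/2$ calls. We reproduce its behavior while reading few entries of $f$. *Mark* each entry independently with probability $\alpha$, independently of $f$.

- For an unmarked entry, generate the first $t$ replies from $P_{\mathrm c}$, without reading $f(w)$.
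- For a marked entry, read $f(w)$ and generate the first $t$ replies from $P'_{f(w)}$.
- If an entry is requested more than $t$ times, read it and generate the further replies directly.

All replies then have the correct joint distribution.

By (3.5), the expected number of marks is at most $K/40$. So with probability at least $19/20$ there are fewer than $K/2$ marks. At most $K/2$ entries are requested more than $t$ times. Conditional on any set of fewer than $K/2$ marks, we therefore read fewer than $K$ entries, and the acceptance probabilities under $\mu_1^0$ and $\mu_1^1$ are equal.

The left side of (3.6) is then at most $1/20$, a contradiction. The number of calls must exceed

$$
\frac{K(t+1)}2\ge\frac{\kappa^2\varepsilon_0^2}{3200}\cdot\frac K{\varepsilon^2},
$$

and (3.5) completes the proof. □

The constant $A_0$ grows rapidly with $h$, and we have not tried to optimize it.

## 4 Infinite horizon Q_BG

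Now let $0<\gamma<1$, and let $Q_{\mathrm B}^{*,\infty}$ be the fixed point of (1.1). By the contraction property [11], the value $V^\infty=\max_{\mathbf a}Q_{\mathrm B}^{*,\infty}(b^0,\mathbf a)$ is the limit of the discounted finite-horizon Q_BG-values. One can therefore estimate it by truncating the horizon. The next theorem shows that truncation gives the best possible exponent of $n$.

**Theorem 4.1** *Fix $m\ge2$, $\gamma\in(0,1)$ and $\varepsilon>0$, and suppose that*

$$
\gamma^{H+1}<2\varepsilon(1-\gamma)<\gamma^H
$$

*for an integer $H\ge1$. For every sufficiently large fixed $A$, estimating $V^\infty$ within $\varepsilon$ with probability $2/3$ takes $\Theta(n^H)$ calls in the worst case. The threshold for $A$ and the implied constants may depend on $\gamma$ and $\varepsilon$.*

**Proof** Let $V'$ be the optimal discounted delay-1 value for horizon $H+1$. Then

$$
V'\le V^\infty\le V'+\frac{\gamma^{H+1}}{1-\gamma}.
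$$

Half the length of this interval is less than $\varepsilon$. It therefore suffices to estimate $V'$ to a fixed positive accuracy and to output the corresponding midpoint. The algorithm can multiply the rewards at stage $t$ by $\gamma^t$ itself, so Theorem 3.1 with $k=1$ gives $O(n^H)$ calls.

For the lower bound, choose $\delta\in(0,1)$ with $(1-\delta)\gamma^H>2\varepsilon(1-\gamma)$. Use the model of section 3.4 with this $\delta$ and with $k=1$, $h=H+1$ and $\lambda=1$. After stage $H$, let the state keep the final answers, and repeat the reward of stage $H$ forever.

Under $\mu_1^1$ the value is $\gamma^H/(1-\gamma)$. Under $\mu_1^0$ it is at most $\delta\gamma^H/(1-\gamma)$ with probability at least $0.99$. These values differ by more than $2\varepsilon$. Each call still depends on at most one entry of $f$, so Lemma 3.2(3) shows that $K=\Omega(n^H)$ calls are needed. □

Since $H\to\infty$ as $\varepsilon\to0$, no algorithm estimates $V^\infty$ on unrestricted state spaces with a number of calls polynomial in $n$, $A$ and $1/\varepsilon$. This holds for two agents and every fixed discount factor.

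## 5 The optimal Dec-POMDP value and longer delays

The values satisfy $V_0\ge V_1\ge\dots\ge V_{h-1}$. One might expect each tighter bound to be more expensive than the previous one, with the exact value the most expensive of all. For the number of samples this is false.

**Corollary 5.1** *Fix $m\ge2$, $h\ge2$, $\varepsilon_0\in(0,1/2)$ and a sufficiently large $A$. Let $n$ be sufficiently large and $0<\varepsilon\le\varepsilon_0$. Write $\tilde\Theta$ for equality up to constants and powers of $\log(1/\varepsilon)$.*

1. *Both $N_1(n,\varepsilon)$ and $N_{h-1}(n,\varepsilon)$ are $\tilde\Theta(n^{h-1}/\varepsilon^2)$.*
2. *If $1\le k\le h-1$ and $m\ge3k-1$, then $N_k(n,\varepsilon)=\tilde\Theta(n^{k(h-k)}/\varepsilon^2)$.*
3. *If $m\ge5$ and $2\le k\le h-2$, then $N_k(n,\varepsilon)/N_{h-1}(n,\varepsilon)=\Omega(n^{h-1-k})$.*

**Proof** The exponents in Theorems 3.1 and 3.2 both equal $h-1$ when $k=1$ or $k=h-1$. They both equal $k(h-k)$ when $m\ge3k-1$.

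For part 3 we have $\ell\ge2$, so the exponent in the lower bound is at least $(h-1)+(h-1-k)$. Theorem 3.1 gives $N_{h-1}=O(n^{h-1}/\varepsilon^2)$, with no logarithmic factor. □

A number of agents proportional to $k$ is necessary in part 2. If $m<k\le h-2$, Theorem 3.1 already gives an exponent below $k(h-k)$. For $2\le k\le h-2$ and $m<3k-1$, our bounds place the exponent between

$$
k+\Big\lfloor\frac{m+1}3\Big\rfloor(h-1-k)\qquad\text{and}\qquad k+\min(k,m)(h-1-k),
$$

and we leave its exact value open.

Finally, the difficulty of our examples comes entirely from the delay. Take $\lambda=1$. With immediate communication, the players of round 1 can answer $y_{e_1}$ and $y_{e_1}(p_1)$, after which Lemma 3.2(1) applies to the selected subtable. Thus $V_0=1$ under both distributions. For any fixed $\delta\in(0,1)$ and enough actions, $\Omega(n^{h-1})$ calls are therefore needed merely to decide whether the Q_BG-value equals the Q_POMDP-value or is at most $\delta$ times that value.

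## References

[1] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4):819–840, 2002.

[2] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

[3] A. Bogdanov, K. Obata, and L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. In *FOCS*, 2002.

[4] L. Dümbgen, S. van de Geer, M. Veraar, and J. Wellner. Nemirovski's inequalities revisited. *American Mathematical Monthly*, 117(2):138–160, 2010.

[5] M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In *NIPS*, 1999.

[6] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.

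[7] M. H. Lim, C. J. Tomlin, and Z. N. Sunberg. Sparse tree search optimality guarantees in POMDPs with continuous observation spaces. In *IJCAI*, 2020.

[8] X. Liu and K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705.

[9] F. A. Oliehoek and M. T. J. Spaan. Tree-based solution methods for multiagent POMDPs with delayed communication. In *AAAI*, 2012.

[10] F. A. Oliehoek, M. T. J. Spaan, and N. Vlassis. Optimal and approximate Q-value functions for decentralized POMDPs. *Journal of Artificial Intelligence Research*, 32:289–353, 2008.

[11] F. A. Oliehoek, N. Vlassis, and M. T. J. Spaan. Properties of the Q_BG-value function. Technical report IAS-UVA-07-04, University of Amsterdam, 2007.

[12] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.

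[13] A. Shapiro. On complexity of multistage stochastic programs. *Operations Research Letters*, 34(1):1–8, 2006.

[14] A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42(6):2329–2374, 2013.

[15] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In *ICML*, 2023.

[16] M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. In *STOC*, 2009.

## A Sub-proof of the lower bound

We prove Lemma 3.1 with

$$
\rho(q)=(12q^22^q)^{-2},\qquad \eta(q)=\frac rq+\frac{q^2}{r!}+\sqrt{\frac{\ln q}{2q}},\qquad r=\lceil\sqrt q\,\rceil .
$$

The argument is the usual one for random constraint systems [3, 16].

**Proof** *Choice of $v$.* For $F\subseteq\mathcal E$ and $e\in F$, call position $p$ of $e$ *shared* if $v(e,p)=v(e',p)$ for another $e'\in F$. Call a nonempty set $F$ *bad* if each of its constraints has at least three shared positions.

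Choose all $v(e,p)$ independently and uniformly. Fix $F$ of size $u\le\rho(q)M$, and reveal its $qu$ positions in a fixed order. If $F$ is bad, at least $3u$ positions are shared, so at least $3u/2$ of them repeat a variable revealed earlier. Conditional on the past, any given position is a repeat with probability at most $u/M$. Hence $F$ is bad with probability at most $2^{qu}(u/M)^{3u/2}$.

There are at most $(3q^2M/u)^u$ sets of size $u$. The probability that one of them is bad is at most

$$
\Big(3q^22^q\sqrt{u/M}\Big)^u\le4^{-u}.
$$

These bounds sum to less than $1$. We fix a map $v$ that has no bad set of size at most $\rho(q)M$.

*Part 1.* We use induction on $|F|$, the empty set being trivial. Since $F$ is not bad, some $e\in F$ has at most two shared positions. Choose two distinct positions that include them. The variables at the other $q-2$ positions of $e$ are distinct and occur in no other constraint of $F$.

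Condition on all the randomness in (3.3) except $g_e$ and the values of $x$ at those $q-2$ variables. This fixes $y_{e'}$ for every other $e'\in F$. The values of $g_e$ at the two chosen positions are independent and uniform, so the same is true of $y_e$ there. Given $g_e$, the remaining coordinates of $y_e$ are independent and uniform because of the free values of $x$. Thus $y_e$ is uniform and independent of $(y_{e'})_{e'\in F\setminus\{e\}}$, which is uniform by induction.

*Part 2.* A policy of the variable player is an assignment $x$. Against it, the best score of the constraint player on $e$ is the largest fraction $S_e(x)$ of positions at which

$$
p\mapsto x(p,v(e,p))-y_e(p)
$$

agrees with an affine function. Therefore $\omega(y)=\max_x|\mathcal E|^{-1}\sum_eS_e(x)$.

For fixed $x$ and uniform $y$, the displayed functions are independent and uniform. A uniform function agrees with one of the $q^2$ affine functions in at least $r$ positions with probability at most $q^2\binom qr q^{-r}\le q^2/r!$. So $E\,S_e(x)\le r/q+q^2/r!$.

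By Hoeffding's lemma, the centered average of the $S_e(x)$ is sub-Gaussian with variance proxy $1/(4q^2M)$. The expected maximum of these centered averages over the $q^{qM}$ assignments is at most

$$
\sqrt{\frac{2\ln(q^{qM})}{4q^2M}}=\sqrt{\frac{\ln q}{2q}}.
$$

Hence $E\,\omega(y)\le\eta(q)$. All three terms of $\eta(q)$ tend to zero as $q\to\infty$. □
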